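# Inductive Inquiry via Arbitrary Revision, and the Need for Theoretical Terms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a theory conflicts with the data, logic says that some axiom must go, but not which one. A scientist who ends up with the right answer may have faced this choice many times. What explains her success? Two explanations suggest themselves.

(a) She was skilful in assigning blame.

(b) Her starting theory was so well organized that any way of assigning blame would have done.

Martin and Osherson [12, 13, 14] built a paradigm in which the contrast can be made exact. Call a problem *robustly solvable* if there is a consistent starting theory from which every revision function converges to the right answer. For data closed under negation, they proved that a solvable problem is robustly solvable if its possible answers partition the models of a first-order theory [14, Thm. 22]. They also found a problem on which some revision functions succeed while others fail from every starting theory, and a problem on which some are bound to be needlessly slow [14, Thms. 16, 30]. They asked what conditions on revision would guarantee efficient inquiry.

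Their positive theorem leaves out a very familiar kind of problem, the choice among an open-ended list of rival theories. By compactness, infinitely many consistent, mutually exclusive sentences never exactly exhaust the models of a theory. Other work shows that suitably chosen revision in the style of [1] is as reliable as any method [2, 10]. There the way of revising is fitted to the problem, so (a) is not separated from (b).

We shall see that (b) is available very widely, but only to a scientist who uses *theoretical terms*, that is, symbols that occur neither in the data nor in the problem. Suppose that the data are closed under negation. Our principal result is this.

> Every solvable choice among recursively axiomatizable theories in a finite vocabulary is robustly solvable, provided that the starting theory may contain one new binary predicate.

If the theories are finitely axiomatizable, no new symbol is needed. In general the binary predicate cannot be replaced by any supply of constants and unary predicates. Without recursive axiomatizability, there are problems for which no new vocabulary is enough.

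We also obtain two answers to the question about efficiency. In the principal result, if the theories have no finite models and the data are the atomic facts and their negations, then every revision function can be made efficient. And if countably many theoretical terms are allowed, one condition considered in [14], *sentence preservation*, guarantees an efficient solution to every problem that revision can solve at all.

These facts bear on Hempel's "theoretician's dilemma" [8]. Craig's theorem [5] makes theoretical terms dispensable for deduction, and Hempel suggested that they might still be needed for induction. The suggestion is pursued within probabilistic inductive logic in [16]. The closest precedent for our work is due to Gaifman, Osherson and Weinstein [7], who show that a conservative principle of theory revision applies widely only if nonobservational vocabulary is present. Here the stake is convergence to the right answer.

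Section 2 describes the paradigm. Section 3 studies robust solvability in a fixed vocabulary. Theoretical terms are the subject of Section 4, and efficiency of Section 5. The proofs are collected in Section 6.

## 2. The paradigm

### 2.1. Problems and scientists

Apart from the provision for theoretical terms, the framework is that of [14]. Fix a countable first-order vocabulary **Sym**, with identity and variables $v_0,v_1,\dots$, and a nonempty set **Obs** of **Sym**-formulas. **Obs** is *closed under negation* if the negation of each member is equivalent to a member. The standard example is $\mathcal L_{basic}$, the atomic **Sym**-formulas and their negations.

All structures are countable. An assignment $h$ to a structure $\mathcal S$ is *full* if it is onto the domain. An *environment* for $\mathcal S$ and full $h$ is an infinite sequence $e$ that lists exactly the $\beta\in\mathbf{Obs}$ with $\mathcal S\models\beta[h]$. Its first $k$ terms form $e[k]$. The consistent finite sequences over **Obs** make up $SEQ$. The set of terms of $\sigma$ is $content(\sigma)$, and their conjunction is $\bigwedge\sigma$.

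A *proposition* is a nonempty class of **Sym**-structures. A *problem* $\mathbf P$ is a nonempty collection of pairwise disjoint propositions. An environment for a member of $P\in\mathbf P$ is said to be *for* $P$, and for $\mathbf P$, as are its initial segments.

A *scientist* is a partial map $\Psi$ from $SEQ$ to classes of structures. She *solves* $\mathbf P$ if, for each $P\in\mathbf P$ and environment $e$ for $P$, we have $\emptyset\ne\Psi(e[k])\subseteq P$ for all $k$ from some point on. The least such point is her *success point* on $e$. She solves $\mathbf P$ *efficiently* if no other scientist has a success point at least as early on every environment for $\mathbf P$ and earlier on some.

Theories are arbitrary sets of formulas, free variables allowed, in a countable vocabulary $V\supseteq\mathbf{Sym}$. The members of $V-\mathbf{Sym}$ are the theoretical terms. $MOD(Y)$ is the class of **Sym**-reducts of the $V$-structures in which some assignment satisfies $Y$. Enlarging $V$ thus changes neither the problem nor the data nor the standard of success.

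### 2.2. Revision functions

(1) Definition: A formula $\varphi\in B$ is *innocent* for $B$ and $\sigma\in SEQ$ if every subset of $B$ that is consistent with $\sigma$ remains so when $\varphi$ is added. A *revision function* assigns to each theory $B$ and $\sigma\in SEQ$ a consistent set $B\dotplus\sigma\subseteq B\cup content(\sigma)$ that includes $content(\sigma)$ and all the innocent formulas.

We say that $\dotplus$ *solves* $\mathbf P$ *from* $B$ if the scientist $\sigma\mapsto MOD(B\dotplus\sigma)$ does. The following revision functions are especially simple.

(2) Definition: Fix a list $\varphi_0,\varphi_1,\dots$ of all formulas. The associated *enumerative* revision function begins with $content(\sigma)$, runs through the members of $B$ in the order of the list, and adds each one that is consistent with what it has so far.

Such a function is *maxichoice*: it keeps a maximal consistent set. It is also *definite*: among the results permitted by (1), it takes the least in a fixed total ordering of theories. These are the two marks of rationality in [14], and they are verified in [14, Prop. 43].

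### 2.3. Feasibility

Revision can succeed only if the right answer can be expressed by a theory that fits the data.

(3) Definition: $\mathbf P$ is *feasible* in $V$ if for every $P\in\mathbf P$ and every $\sigma$ for $P$ there is a set $Y$ of $V$-formulas with $\emptyset\ne MOD(Y\cup content(\sigma))\subseteq P$. It is *finitely feasible* if $Y$ can always be taken finite, and *recursively feasible* if $Y$ can always be taken recursively enumerable (r.e.).

No uniformity in $P$ or $\sigma$ is required. Feasibility comes from [14, §8.2]. It is shown there that, for basic data, one specially designed revision function solves every solvable, feasible problem from a suitable starting theory.

## 3. Arbitrary revision

### 3.1. Robust solutions

(4) Definition: A consistent set $X$ of $V$-formulas *robustly solves* $\mathbf P$ if every revision function solves $\mathbf P$ from $X$. If there is such an $X$, then $\mathbf P$ is *robustly solvable in* $V$.

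A *chain* is a set of formulas any two of which are comparable under implication. Let $X_\sigma$ consist of $content(\sigma)$ and the members of $X$ that are individually consistent with $\sigma$.

(5) Proposition:

(a) If $X$ is a consistent chain, then $X\dotplus\sigma=X_\sigma$ for every revision function $\dotplus$. Revising by one datum at a time gives the same result, provided that earlier data are never discarded.

(b) For every enumerative function $\oplus$ and theory $B$ there is a consistent chain $X$ such that $X_\sigma$ is equivalent to $B\oplus\sigma$ for all $\sigma\in SEQ$.

The device in (b) is not new. A version of it appears in [14, §8.10], and Nebel [15] treats the corresponding schemes for finite bases. We record it for the following consequence.

(6) Corollary: For any **Obs**, $V$ and $\mathbf P$, the following are equivalent.

(a) $\mathbf P$ is robustly solvable.

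(b) Each definite maxichoice function solves $\mathbf P$ from some theory, which may depend on the function.

(c) Some enumerative function solves $\mathbf P$ from some theory.

So the two marks of rationality guarantee the solution of no more problems than Definition (1) does. And a problem that is not robustly solvable defeats every enumerative function, however it is started. For the proofs, see Section 6.1.

### 3.2. Finite conjectures

Suppose that some scientist, by whatever means, solves a problem by announcing single formulas consistent with her data. Then every revision function can solve it too.

(7) Theorem: Suppose that **Obs** is closed under negation. For any $V$, the following are equivalent.

(a) $\mathbf P$ is solvable and finitely feasible in $V$.

(b) Some chain $X$ of $V$-formulas robustly solves $\mathbf P$, and in each environment $e$ for $\mathbf P$, almost every $X_{e[k]}$ is equivalent to a single formula.

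In particular, every solvable choice among finitely axiomatizable theories is robustly solvable in **Sym**. The proof occupies Sections 6.2–6.4. An omitting types argument first sharpens each finite conjecture into one that is refuted whenever a rival answer is correct. The sharpened conjectures are then arranged so that even an endless run of refutations does not unsettle the answer.

Endless refutation cannot be avoided. The construction in [14, §8.9] arrives at theories that are true. On the following problem no robust solution does so.

(8) Proposition: For a suitable countable **Sym** and $\mathbf{Obs}=\mathcal L_{basic}$, there are a solvable problem $\mathbf P$, each of whose propositions is defined by one sentence, and a structure $\mathcal S\in\bigcup\mathbf P$ with the following property. If $X$ robustly solves $\mathbf P$, then for every revision function $\dotplus$ and environment $e$ for $\mathcal S$, we have $\mathcal S\notin MOD(X\dotplus e[k])$ for almost all $k$.

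The scientist settles on the right answer while holding one false theory after another. The proof is in Section 6.5.

## 4. Theoretical terms

### 4.1. One binary predicate is enough

(9) Theorem: Suppose that **Sym** is finite and **Obs** is closed under negation. Let $R$ be a new binary predicate. Every solvable problem that is recursively feasible in **Sym** is robustly solved by a chain in $\mathbf{Sym}\cup\{R\}$.

(10) Corollary: Under the same hypotheses, every solvable problem $\{MOD(T_0),MOD(T_1),\dots\}$, where each $T_n$ is an r.e. set of **Sym**-sentences, is robustly solvable in $\mathbf{Sym}\cup\{R\}$.

The list of theories need not be effective, and no computable scientist need be able to solve the problem. See Section 6.6 for the proof.

### 4.2. The limits of Theorem (9)

One family of problems shows that both the binary predicate and recursiveness are needed. Let **Sym** consist of a constant $0$, a unary function symbol $s$ and a unary predicate $Q$, and let $\mathbf{Obs}=\mathcal L_{basic}$. Write $\bar n$ for $s^n0$. Let the sentence $\delta$ say that $s$ is injective and that its range is everything except $0$.

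Given $E\subseteq N$, let $\varepsilon_n$ be $Q\bar n$ if $n\in E$, and $\neg Q\bar n$ otherwise. Put
$$T_E=\{\delta\}\cup\{\varepsilon_n\mid n\in N\},\qquad \theta_n=\neg\delta\wedge\varepsilon_0\wedge\dots\wedge\varepsilon_{n-1}\wedge\neg\varepsilon_n,$$
$$\mathbf P_E=\{MOD(T_E),\ MOD(\theta_0),\ MOD(\theta_1),\dots\}.$$

This problem is feasible and easy to solve. Conjecture $\theta_n$ for the least $n$ such that the data contradict $\varepsilon_n$, and conjecture $T_E$ if there is no such $n$. Recall that $E$ is *ultimately periodic* if for some $p>0$ and all large $n$, we have $n\in E$ iff $n+p\in E$.

(11) Theorem:

(a) Suppose that $V-\mathbf{Sym}$ is empty or contains only constants and unary predicates. Then $\mathbf P_E$ is robustly solvable in $V$ iff $E$ is ultimately periodic.

(b) Suppose that $V-\mathbf{Sym}$ contains a binary predicate. Then $\mathbf P_E$ is robustly solvable in $V$ iff $E$ is recursive.

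Let $E$ be the set of squares, for example. Every symbol in the rival theories is observational, yet no enumerative function solves $\mathbf P_E$ from any theory in those symbols. Once a binary predicate is admitted about which the data say nothing, there is a theory from which all revision functions succeed. The theorem is proved in Section 6.7.

## 5. Efficient revision

### 5.1. Efficiency for every revision function

Write $(T,\{\theta_0\dots\theta_n\})$ for a problem whose propositions $MOD(T\cup\{\theta_i\})$ partition $MOD(T)$, where $T$ is a set of sentences and the $\theta_i$ are sentences. When such a problem is solvable and $T$ is finitely axiomatizable, every revision function can be made efficient on it [14, Cor. 29]. The theoretical predicate carries this much further.

(12) Theorem: Suppose that **Sym** is finite and $\mathbf{Obs}=\mathcal L_{basic}$. Let $\mathbf P$ be a solvable problem of either of the following forms:

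(a) $\{MOD(T_0),MOD(T_1),\dots\}$, where each $T_n$ is an r.e. set of sentences with no finite model;

(b) $(T,\{\theta_0\dots\theta_n\})$, where $T$ is r.e.

Then there is a consistent theory in $\mathbf{Sym}\cup\{R\}$ from which every revision function solves $\mathbf P$ efficiently.

The proof is in Section 6.8.

### 5.2. One postulate for the remaining problems

By Theorem (11), some restriction on revision is needed once we leave recursive theories behind. As in [14], call $\dotplus$ *sentence preserving* if $B\dotplus\sigma$ contains all the sentences of $B$ whenever they are jointly consistent with $\sigma$. Such a function blames hypotheses about particular objects before it blames general laws. Martin and Osherson proved that this yields efficiency on solvable problems of the form $(T,\{\theta_0\dots\theta_n\})$. With theoretical terms it covers every solvable, feasible problem.

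(13) Theorem: Suppose that **Obs** is closed under negation. Let $V$ extend **Sym** by infinitely many constants and infinitely many unary predicates. For every solvable problem $\mathbf P$ that is feasible in **Sym**, there is a consistent theory in $V$ from which every sentence preserving revision function solves $\mathbf P$ efficiently.

See Section 6.9 for the proof.

### 5.3. Remarks

Our starting theories depend on the problem, and we do not claim that they are recursive or deductively closed. Theorem (13) gives a sufficient condition for efficiency, not a necessary one. We do not know whether finite models can be allowed in (12)a, or whether closure under negation can be dropped from (7) and (9).

## 6. Proofs

### 6.1. Proof of Proposition (5) and Corollary (6)

The first lemma extends [14, Lemma 78].

(14) Lemma: Let $X$ be a chain and $Z$ any theory. If $Z\subseteq(X\cup Z)\dotplus\sigma$, then $(X\cup Z)\dotplus\sigma$ consists of $Z\cup content(\sigma)$ and the members of $X$ that are consistent with $Z\cup content(\sigma)$.

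*Proof:* Consistency excludes all other members of $X$. So it suffices to show that any $\psi\in X$ consistent with $Z\cup content(\sigma)$ is innocent. Let $A\subseteq X\cup Z$ be consistent with $\sigma$. If some member of $A\cap X$ implies $\psi$, then adding $\psi$ does no harm. Otherwise $\psi$ implies all of $A\cap X$, and any model of $Z\cup\{\psi\}\cup content(\sigma)$ satisfies $A$. ■

*Proof of (5):* For the first claim of (a), take $Z=\emptyset$. The second follows by induction, with the earlier data as $Z$ and the surviving members of $X$ as the chain.

For (b), let $\gamma_0,\gamma_1,\dots$ list $B$ in the order used by $\oplus$, padded with tautologies if $B$ is finite. The *profile* of a structure and assignment is the sequence in $2^N$ of truth values of the $\gamma_i$. Order profiles lexicographically. For each finite binary string $t$, some Boolean combination $\lambda_t$ of the $\gamma_i$ says that the profile is at least $t000\dots$. Let $X$ be the set of consistent $\lambda_t$. It is a chain, so it is consistent by compactness.

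Given $\sigma$, let $g(i)=1$ iff $\oplus$ keeps $\gamma_i$, counting the padding as kept. The models of $B\oplus\sigma$ are the models of $\sigma$ with profile $g$. No model of $\sigma$ has a greater profile, since $\oplus$ would have kept the formula at the first point of difference. Hence $\lambda_t$ is consistent with $\sigma$ iff $t000\dots\le g$. A model of $\sigma$ satisfies all these $\lambda_t$ iff its profile is $g$. ■

*Proof of (6):* Clearly (a) implies (b), and (b) implies (c). By (5), (c) implies (a). ■

Our negative results will use the following observation.

(15) Lemma: Suppose that $X$ robustly solves $\mathbf P$, that $D\subseteq X$ is finite, and that $e$ is an environment for $P\in\mathbf P$ consistent with $D$. Then $MOD(D\cup content(e[k]))$ meets $P$ for every $k$.

*Proof:* An enumerative function whose list begins with $D$ keeps $D$ throughout $e$. Its late conjectures are nonempty subclasses of $P$. ■

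### 6.2. Falsifiable conjectures

In this subsection and the next, **Obs** is closed under negation and $\mathbf P$ is solvable. We also fix a set $T$ of $V$-sentences, which will be empty except in Section 6.9. Consistency, implication and equivalence are understood modulo $T$, and so are chains and the notation $X_\sigma$.

Enumerate **Obs** as $\beta_0,\beta_1,\dots$, with repetitions if necessary. The *record* of a structure $\mathcal S$ and assignment $h$ is the $x\in2^N$ with $x(i)=1$ iff $\mathcal S\models\beta_i[h]$. We give $2^N$ its usual compact topology and use the following notation.

- $Rec(P)$ is the set of records of members of $P$ under full assignments.
- $\|\chi\|$ is the set of records of models of $T$ under assignments, full or not, that satisfy $\chi$.
- $O_t$ is the set of extensions of the finite string $t$.
- For clopen $U$, $\widehat U$ is a Boolean combination of the $\beta_i$ saying that the record lies in $U$.
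- For $\sigma\in SEQ$, $U_\sigma$ is a clopen set such that $\bigwedge\sigma$ holds iff the record lies in $U_\sigma$.

Plainly $\|\chi\vee\chi'\|=\|\chi\|\cup\|\chi'\|$ and $\|\chi\wedge\widehat U\|=\|\chi\|\cap U$. By compactness, each $\|\chi\|$ is closed. Since **Obs** is closed under negation, all models of an environment have the same record. So compactness also gives:

(16) If environment $e$ has record $x\notin\|\chi\|$, then $\chi$ is inconsistent with $e[k]$ for almost all $k$. In particular, if $U$ is clopen and $x\in U$, then almost every $e[k]$ implies $\widehat U$.

The next lemma is a form of the familiar necessary condition for solvability [9, 13].

(17) Lemma: There are closed sets $C_j$ and propositions $P_j\in\mathbf P$, for $j\in N$, such that for every $P\in\mathbf P$, each $x\in Rec(P)$ lies in some $C_j$, and $x\in C_j$ implies $P_j=P$. In particular, $\mathbf P$ is countable.

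*Proof:* Let $\Psi$ solve $\mathbf P$, and choose $\beta_i'\in\mathbf{Obs}$ equivalent to $\neg\beta_i$. For a finite or infinite binary sequence $t$, let the $i$th term of $e_t$ be $\beta_i$ if $t(i)=1$, and $\beta'_i$ otherwise. Give a finite $t$ the label $P$ if $\emptyset\ne\Psi(e_t)\subseteq P$.

If $x\in Rec(P)$, then $e_x$ is an environment for $P$, so almost all initial segments of $x$ have label $P$. For each $t$ with a label $P$, form the closed set of $x\in O_t$ all of whose initial segments from $t$ onward have label $P$, and pair it with $P$. These pairs are the $(C_j,P_j)$. ■

(18) Definition: A formula $\chi$ *secures* $P\in\mathbf P$ if $\emptyset\ne MOD(T\cup\{\chi\})\subseteq P$. It is *crucial* for $P$ if, in addition, $\|\chi\|$ misses $Rec(P')$ for every other $P'\in\mathbf P$.

By (16), a crucial formula is refuted in every environment for a rival proposition.

(19) Lemma: Every formula that secures $P$ is implied by a formula crucial for $P$.

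*Proof:* We argue as for the omitting types theorem [4]. Let $\chi_0$ secure $P$. It suffices to find a consistent $\chi$ implying $\chi_0$, and a $j$ with $P_j=P$ and $\|\chi\|\subseteq C_j$. Suppose that there are none.

List all formulas as $\varphi_0,\varphi_1,\dots$. Given consistent $\chi_j$ implying $\chi_0$, form consistent $\chi_{j+1}$ in three steps.

1. If $P_j=P$, choose $x\in\|\chi_j\|-C_j$ and a clopen $U$ that contains $x$ and misses $C_j$. Conjoin $\widehat U$.
2. Conjoin $\varphi_j$ or $\neg\varphi_j$, preserving consistency.
3. If $\varphi_j$ was conjoined and has the form $\exists y\,\psi(y)$, conjoin $\psi(v)$ for a variable $v$ not yet used.

Henkin's construction gives a model of $T$ and an assignment satisfying every $\chi_j$. The assignment is full, since each term is equated with a variable at some step 3. The reduct of this model belongs to $P$, so its record is in $Rec(P)$. By step 1, the record lies in no $C_j$ with $P_j=P$. This contradicts (17). ■

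### 6.3. The construction of chains

All our positive theorems rest on the following lemma.

(20) Lemma: Let $\rho_0,\rho_1,\dots$ be formulas such that for all $P\in\mathbf P$ and $x\in Rec(P)$:

(a) $x\in\|\rho_n\|$ for some $n$;

(b) whenever $U$ is clopen and $x\in\|\rho_n\|\cap U$, some formula securing $P$ implies $\rho_n\wedge\widehat U$.

Then there is a consistent chain $X$ such that in each environment $e$ for any $P\in\mathbf P$, almost every $X_{e[k]}$ is equivalent to a formula securing $P$. Hence the scientist $\Psi(\sigma)=MOD(T\cup X_\sigma)$ solves $\mathbf P$. She does so efficiently if, moreover:

(c) every consistent formula of the form $\rho_n\wedge\widehat U$ is implied by a formula securing some member of $\mathbf P$.

*Proof:* Enumerate $SEQ$ as $\sigma_0,\sigma_1,\dots$, and take $C_j,P_j$ from (17).

**Definition of $X$.** A *node* is a nonempty finite sequence of natural numbers. To each node $u$ we attach formulas $\rho_u$ and $\alpha_u$. Informally, $\rho_u$ describes the cases handled at or below $u$, and $\alpha_u$ the cases that take precedence over them. Each $\rho_u$ will be equivalent to some $\rho_n\wedge\widehat U$. Begin with
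$$\rho_{\langle n\rangle}=\rho_n,\qquad\alpha_{\langle n\rangle}=\rho_0\vee\dots\vee\rho_{n-1},$$
where the empty disjunction is a contradiction.

Given $\rho_u$, we choose a list $\chi_{u,0},\chi_{u,1},\dots$ of crucial formulas that imply $\rho_u$. The list may be finite or empty.

- If $u$ has length $2j+1$, let $A_u=C_j\cap Rec(P_j)\cap\|\rho_u\|$. For each string $t$ such that $O_t$ meets $A_u$, list one formula crucial for $P_j$ that implies $\rho_u\wedge\widehat{O_t}$. There is one by (b) and (19).
- If $u$ has length $2j+2$, list one crucial formula that implies $\rho_u\wedge\bigwedge\sigma_j$, if there is any. Otherwise list nothing.

Let $K_u$ be the closure of $\bigcup_m\|\chi_{u,m}\|$. Let $U_{u,0}=2^N$, and for $k>0$ let $U_{u,k}$ be the union of the $O_t$ that meet $K_u$, with $t$ of length $k$. These clopen sets decrease to $K_u$. For the node $uk$, obtained by appending $k$ to $u$, put
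$$\rho_{uk}=\rho_u\wedge\widehat U_{u,k}\wedge\neg\widehat U_{u,k+1},\qquad \alpha_{uk}=\alpha_u\vee(\rho_u\wedge\widehat U_{u,k+1}).$$
Finally, let $X$ consist of all the formulas
$$\psi_{u,m}=\alpha_u\vee\chi_{u,0}\vee\dots\vee\chi_{u,m}.$$

**The sets $K_u$.** If $u$ has odd length, then $A_u\subseteq K_u$, because every $O_t$ that meets $A_u$ includes a nonempty $\|\chi_{u,m}\|$. We also have:

(21) If $K_u$ meets $Rec(P)$, then the formulas listed at $u$ are crucial for $P$.

This is clear at even lengths. At length $2j+1$ it suffices to show that $W=C_j\cup\bigcup_m\|\chi_{u,m}\|$ is closed, since $W$ misses $Rec(P)$ for $P\ne P_j$. Let $y\notin W$. Some initial segment $r$ of $y$ has $O_r\cap C_j=\emptyset$. If $t$ is at least as long as $r$ and $O_t$ meets $A_u$, then $O_t$ misses $O_r$. So only finitely many of the closed sets $\|\chi_{u,m}\|$ meet $O_r$. None contains $y$, so some neighborhood of $y$ misses $W$.

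**$X$ is a chain.** Put $\alpha_u^+=\alpha_u\vee\rho_u$. Since $\chi_{u,m}$ implies $\rho_u\wedge\widehat U_{u,k+1}$, we have for all $m$ and $k$
$$\alpha_u\models\psi_{u,0}\models\dots\models\psi_{u,m}\models\alpha_{uk}\models\alpha^+_{uk}\models\alpha^+_u,$$
with the $\psi$'s omitted if the list is empty. Also, $\alpha^+_{u(k+1)}$ is equivalent to $\alpha_{uk}$, and $\alpha^+_{\langle n\rangle}$ to $\alpha_{\langle n+1\rangle}$.

Thus the formulas contributed by $u$ and its extensions lie in the interval from $\alpha_u$ to $\alpha_u^+$. The intervals of sibling nodes come one after another, and the formulas of a node precede the intervals of all its children. It follows that $X$ is a chain, and that:

(22) Every member of $X$ other than the $\psi_{u,m}$ either implies $\alpha_u$ or is implied by all the $\psi_{u,m}$.

Each member of $X$ is consistent, so $X$ is consistent by compactness.

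Now suppose that $\sigma$ is inconsistent with $\alpha_u$ and that $U_\sigma$ meets $K_u$. Since $U_\sigma$ is open, there is a least $m$ such that $\chi_{u,m}$ is consistent with $\sigma$. By (22), $\psi_{u,m}$ implies every member of $X$ that is consistent with $\sigma$. Therefore:

(23) If $\sigma$ is inconsistent with $\alpha_u$ and $U_\sigma$ meets $K_u$, then $X_\sigma$ is equivalent to a consistent formula $\chi_{u,m}\wedge\bigwedge\sigma$.

**Convergence.** Say that a closed set $F$ *reaches* $u$ if it meets $\|\rho_u\|$ and misses $\|\alpha_u\|$. Let $F$ meet some $Rec(P)$. By (a), it reaches $\langle n\rangle$ for the least $n$ such that it meets $\|\rho_n\|$.

If $F$ reaches $u$ and misses $K_u$, then by compactness there is a greatest $k$ with $F\cap\|\rho_u\|\cap U_{u,k}\ne\emptyset$. Then $F$ reaches $uk$. So either $F$ meets $K_u$ for some $u$ that it reaches, or it reaches nodes of every length.

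Let $e$ be an environment for $P$ with record $x$, and take $F=\{x\}$. Choose $j$ with $x\in C_j$, so that $P_j=P$. If $F$ reaches a node $u$ of length $2j+1$, then $x\in A_u\subseteq K_u$. So in any case $F$ reaches some $u$ with $x\in K_u$. By (21), the formulas listed at $u$ secure $P$. Every $U_{e[k]}$ contains $x$, and by (16) almost every $e[k]$ is inconsistent with $\alpha_u$. So (23) gives the first assertion of the lemma.

**Efficiency.** Assume (c). Let $\sigma=\sigma_j$ be for $\mathbf P$, and take $F=U_\sigma$. If $F$ reaches a node $u$ of length $2j+2$, then by (c) and (19) a formula implying $\bigwedge\sigma$ is listed there, so $F$ meets $K_u$. In any case, then, (23) applies at some node. So $X_\sigma$ is equivalent to a formula securing some $P'\in\mathbf P$.

This formula has finitely many free variables, so a full assignment satisfies it in some model of $T$. Let $e'$ be a corresponding environment that begins with $\sigma$. It is for $P'$, and it never refutes a member of $X_\sigma$. So the success point of $\Psi$ on $e'$ is at most the length of $\sigma$.

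The rest is a standard argument (compare [9]). Suppose that $\Psi$ has success point $k+1$ on an environment $e$ for $P$, and that a rival $\Theta$ has an earlier one. Take $P'$ and $e'$ as above for $\sigma=e[k]$. Since $\Psi$ is wrong at $e[k]$, we have $P'\ne P$. But $\emptyset\neq\Theta(\sigma)\subseteq P$. So $\Theta$ is slower than $\Psi$ on $e'$. ■

### 6.4. Proof of Theorem (7)

Assume (a). Apply (20) with $T=\emptyset$ and each $\rho_n$ a tautology. Condition (20)a is trivial. For (20)b, let $x\in Rec(P)\cap U$. By (16), some $\sigma$ for $P$ implies $\widehat U$. If $Y$ is a finite set as in (3), then $\bigwedge Y\wedge\bigwedge\sigma$ secures $P$ and implies $\widehat U$. Now (b) follows from (20) and (5)a.

Assume (b). Then $\mathbf P$ is solvable. Given $\sigma$ for $P$, extend it to an environment $e$ for $P$. A formula equivalent to a sufficiently late $X_{e[k]}$ witnesses finite feasibility. ■

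### 6.5. Proof of Proposition (8)

Let **Sym** consist of constants $c_0,c_1,\dots$, a unary predicate $Q$ and a binary predicate $L$. The propositions of $\mathbf P$ are defined by $\eta=\forall x\exists y\,Lxy$ and by the sentences
$$\eta_n=\neg Qc_0\wedge\dots\wedge\neg Qc_{n-1}\wedge Qc_n\wedge\forall y\,\neg Lc_ny.$$
To solve $\mathbf P$, conjecture $\eta_n$ if the data contain its quantifier-free conjuncts and do not contradict it. Conjecture $\eta$ if there is no such $n$.

Let $\mathcal S$ have domain $N$, with $L$ the successor relation, $Q$ true of the positive numbers, and every $c_n$ denoting $0$. Then $\mathcal S\models\eta$, so almost all conjectures on an environment for $\mathcal S$ imply $\eta$. Suppose that one of these, $X\dotplus\sigma$, is satisfied by $h$ in an expansion of $\mathcal S$. Choose finite $D\subseteq X\cap(X\dotplus\sigma)$ such that $D'=D\cup content(\sigma)$ implies $\eta$.

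Choose $c_n$ not occurring in $D'$, and $m>0$ above the values under $h$ of the free variables of $D'$. Reinterpret $c_n$ as $m$. The resulting structure still satisfies $D'$, and the substructure of its **Sym**-reduct on $\{0,\dots,m\}$ satisfies $\eta_n$. Take a full assignment to this substructure that agrees with $h$ on the free variables of $D'$. It has an environment that begins with $\sigma$ and is consistent with $D$. By (15), $D'$ is consistent with $\eta_n$. This is impossible, since $D'$ implies $\eta$. ■

### 6.6. Proof of Theorem (9) and Corollary (10)

We use the following theorem of Craig and Vaught [6], which strengthens one of Kleene [11]. A modern proof is given in [18, §3].

(24) Fact: For every r.e. set of sentences in a finite vocabulary that has no finite model, there is a sentence with additional predicates such that the reducts of its models are exactly the models of the given set.

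It is known that one additional binary predicate suffices. We need the same predicate to serve infinitely many theories at once. The coding is similar to that in [18].

(25) Lemma: Let **Sym** be finite, and let $Y_0,Y_1,\dots$ be r.e. sets of **Sym**-formulas, none satisfiable in a finite structure. There are sentences $\tau_0,\tau_1,\dots$ in $\mathbf{Sym}\cup\{R\}$ such that:

(a) $MOD(\tau_n)\subseteq MOD(Y_n)$;

(b) every infinite **Sym**-structure $\mathcal S$ has a single expansion that satisfies $\tau_n$ for all $n$ with $\mathcal S\in MOD(Y_n)$.

*Proof:* Replace each free $v_i$ in $Y_n$ by $g(f^i(c))$, where $c,f,g$ are new. In an infinite structure these terms can be given any sequence of values. So we obtain an r.e. set of sentences in a finite vocabulary, and the **Sym**-reducts of its models form $MOD(Y_n)$. Replace $c,f,g$ by their graphs and apply (24). This gives a sentence $\gamma_n$, whose new symbols are predicates, with $MOD(\gamma_n)=MOD(Y_n)$. Use disjoint sets of new predicates for different $n$, and list them all as $R_0,R_1,\dots$.

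Any infinite $\mathcal S$ can be expanded to satisfy all the $\gamma_n$ with $\mathcal S\in MOD(Y_n)$. Identify its domain with the hereditarily finite sets. Let $Rab$ hold iff either $a\in b$, or $a=b=\langle j,\bar d\rangle$ for some $j$ and tuple $\bar d$ with $R_j\bar d$. Then $Rxy\wedge x\ne y$ defines membership. Hence $R_j$ is defined by a formula in $R$ saying that $\langle j,\bar x\rangle$ bears $R$ to itself. This formula does not depend on $\mathcal S$.

Let $\tau_n$ result from substituting these formulas for the $R_j$ in $\gamma_n$. This gives (b). In any model of $\tau_n$, the relations defined by the same formulas satisfy $\gamma_n$. This gives (a). ■

*Proof of (9):* By (7), it suffices to show that $\mathbf P$ is finitely feasible in $\mathbf{Sym}\cup\{R\}$. Given $\sigma$ for $P$, choose r.e. $Y\supseteq content(\sigma)$ with $\emptyset\ne MOD(Y)\subseteq P$. If $MOD(Y)$ has a finite member, let the sentence $\tau$ describe that member up to isomorphism. This is possible because **Sym** is finite. Otherwise (25) gives $\tau$ with $MOD(\tau)=MOD(Y)$. In both cases $\emptyset\ne MOD(\{\tau\}\cup content(\sigma))\subseteq P$. ■

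Corollary (10) follows, since the $T_n$ themselves witness recursive feasibility.

### 6.7. Proof of Theorem (11)

(26) Lemma: If $\mathbf P_E$ is robustly solvable in $V$, then some consistent $V$-formula implies $T_E$.

*Proof:* Let $X$ robustly solve $\mathbf P_E$. Some conjecture $X\dotplus\sigma$ implies $\delta$. So for some finite $D\subseteq X$, the formula $\chi=\bigwedge D\wedge\bigwedge\sigma$ is consistent and implies $\delta$. We show that it implies every $\varepsilon_n$.

Suppose instead that $\mathcal M\models\chi[h]$, and that $n$ is least with $\mathcal M\models\neg\varepsilon_n$. Since $\delta$ holds, the numerals have distinct values. By compactness we may therefore assume that $\mathcal M$ has an element $b$ that is not the value of a numeral and lies on no cycle of $s$. Let $\mathcal S$ be the substructure of the **Sym**-reduct of $\mathcal M$ generated by $0$, $b$ and the values of the free variables of $\chi$.

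We claim that $\mathcal S\models\neg\delta$. Otherwise $b$, not being a numeral, lies in the range of every $s^i$ within $\mathcal S$. There are finitely many generators, so $b=s^i(a)$ for one generator $a$ and infinitely many $i$. This puts $b$ on a cycle, and proves the claim. Hence $\mathcal S\models\theta_n$.

Take a full assignment $g$ to $\mathcal S$ that agrees with $h$ on the free variables of $\chi$, and an environment $e$ for $\mathcal S$ and $g$ that begins with $\sigma$. In $\mathcal M$, the assignment $g$ satisfies both $D$ and $e$. By (15), $\chi$ is consistent with $\theta_n$. But $\chi$ implies $\delta$. ■

*Proof of (11)b:* If $E$ is recursive, apply (9). The resulting chain works in the larger vocabulary $V$ by (5)a. Conversely, if a consistent formula implies $T_E$, we can decide whether $n\in E$ by listing its consequences until $Q\bar n$ or $\neg Q\bar n$ appears. ■

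*Proof of (11)a:* Suppose that $\mathbf P_E$ is robustly solvable in $V$. Take the formula given by (26), and existentially quantify its free variables and new constants. This gives a consistent sentence $\chi$ that implies $T_E$ and mentions only $0$, $s$ and finitely many unary predicates. Regard $0$ and $s$ as relations, and let $q$ be the quantifier rank of $\chi$ when so rewritten.

A model of $\chi$ is the disjoint union of its numerals $\mathcal M_0$ and a possibly empty remainder $\mathcal M_1$. Büchi [3] proved that a sentence true in some expansion of $(N,0,s)$ by unary predicates is true in one whose predicates are ultimately periodic. Apply this to a sentence describing $\mathcal M_0$ up to rank $q$, and call the result $\mathcal M_0'$. Disjoint union preserves equivalence up to rank $q$, since the Ehrenfeucht–Fraïssé game can be played separately on the two parts. So the union of $\mathcal M'_0$ and $\mathcal M_1$ satisfies $\chi$, and hence $T_E$. Thus $E$ is ultimately periodic.

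Conversely, let $E$ have period $p$ from $m$ onward. By (7), it suffices to prove finite feasibility, and only $MOD(T_E)$ needs attention. Let $\sigma$ be satisfied in a model of $T_E$. Let $A$ be the finite set of values of terms and subterms in $\sigma$ that are not values of numerals. The function $s$ induces a partial injection on $A$, which we extend to a permutation of $A$.

The numerals together with this finite part, with $Q$ unchanged, form a model of $\delta$. The terms of $\sigma$ keep their values in it. So it satisfies $\sigma$, and for $l=|A|!$ it satisfies
$$\delta\wedge\bigwedge_{n<m+p}\varepsilon_n\wedge\forall x\Big(s^lx=x\ \vee\bigvee_{n<m}x=\bar n\ \vee\ (Qx\leftrightarrow Qs^px)\Big).$$
This sentence implies $T_E$, because $\delta$ keeps the numerals off every cycle. ■

### 6.8. Proof of Theorem (12)

We apply (20) with empty background. By (5)a, it suffices to find formulas $\rho_n$ that satisfy its three conditions. Since $\mathbf{Obs}=\mathcal L_{basic}$, each $\widehat U$ is a quantifier-free **Sym**-formula. Moreover:

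(27) Suppose that $h$ is full and that $\mathcal S,h$ have the same record as $\mathcal M,g$. Then $h(v_i)\mapsto g(v_i)$ embeds $\mathcal S$ in the reduct of $\mathcal M$. So every universal **Sym**-formula satisfied by $\mathcal M,g$ is satisfied by $\mathcal S,h$.

*Case (a).* Let $T_n^*$ consist of the universal sentences implied by $T_n$, together with axioms of infinity. It is r.e. Apply (25) to all the $T_n$ and $T_n^*$ together, obtaining sentences $\tau_n$ and $\tau_n^*$. Put $\rho_n=\tau_n\vee\tau_n^*$, with repetitions if $\mathbf P$ is finite. Note that $\rho_n$ implies $T_n^*$.

Condition (20)a holds by (25)b.

For (20)b, let $x\in\|\rho_n\|\cap U$ be the record of $\mathcal S\models T_j$ under a full assignment. Since $\mathcal S$ is infinite, (27) gives $\mathcal S\models T_n^*$. By (25)b, the formula $\tau_j\wedge\tau_n^*\wedge\widehat U$ is consistent. It secures $MOD(T_j)$ and implies $\rho_n\wedge\widehat U$.

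For (20)c, let $\rho_n\wedge\widehat U$ be consistent. Then the universal closure of $\neg\widehat U$ is not in $T_n^*$, so $\widehat U$ is satisfiable in a model of $T_n$. Hence $\tau_n\wedge\widehat U$ is consistent. It secures $MOD(T_n)$ and implies $\rho_n\wedge\widehat U$.

*Case (b).* We use the known fact that if $(T,\{\theta_0\dots\theta_n\})$ is solvable from basic data, then each $\theta_i$ is equivalent in the models of $T$ to an $\exists\forall$ sentence ([17]; [13, Ch. 3]). Let $\tau$ be given by (25) for $T$ together with axioms of infinity. Let the $\rho$'s enumerate the following formulas, where $\varphi$ ranges over the universal **Sym**-formulas:

- $\tau\wedge\varphi$, whenever $T\cup\{\varphi\}$ implies some $\theta_i$;
- $\varphi$, whenever $\varphi$ implies $T$ and some $\theta_i$.

Take a model of $T$ with a full assignment. If it is infinite, then by the fact just quoted it has an expansion satisfying a formula of the first kind. If it is finite, it satisfies one of the second kind, which gives its diagram and says that there are no further elements. So (20)a holds.

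Let $\rho$ be on the list on account of $\theta_i$, and put $P=MOD(T\cup\{\theta_i\})$. Every consistent $\rho\wedge\widehat U$ secures $P$, which gives (20)c. By (27), $\|\rho\|$ misses $Rec(P')$ for $P'\ne P$. So the same formulas give (20)b. ■

### 6.9. Proof of Theorem (13)

By (17), there are only countably many pairs $(P,\sigma)$ with $P\in\mathbf P$ and $\sigma$ for $P$. For the $j$th pair, choose a set $Y_j\supseteq content(\sigma)$ of **Sym**-formulas with $\emptyset\ne MOD(Y_j)\subseteq P$. Form $Y_j'$ by replacing the free variables with distinct new constants. Let $q_j$ be $\exists x\,Q_jx$, where the $Q_j$ are distinct new unary predicates.

Let $\mathcal K$ be the class of $V$-structures that satisfy, for some $j$, the set $Y'_j\cup\{q_j\}\cup\{\neg q_l\mid l\ne j\}$. Let $T$ be the set of sentences true throughout $\mathcal K$. Then $T\cup\{q_j\}$ implies $Y_j'$. So for the $j$th pair $(P,\sigma)$, the formula $q_j\wedge\bigwedge\sigma$ secures $P$ modulo $T$.

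Apply (20) with background $T$ and each $\rho_n$ a tautology. If $U$ is clopen and $x\in Rec(P)\cap U$, then by (16) some $\sigma$ for $P$ implies $\widehat U$. So some formula securing $P$ implies $\widehat U$. This proves (20)b. It also shows that every neighborhood of $x$ meets the closed set $\|\rho_0\|$, which proves (20)a.

If $\widehat U$ is consistent with $T$, then its existential closure holds in some member of $\mathcal K$. So some $q_j\wedge\widehat U$ is consistent with $T$. This proves (20)c.

We obtain a set $X=\{\psi_0,\psi_1,\dots\}$ that is a chain modulo $T$. To make it a chain outright, let $L_n$ be the set of $l<n$ with $T\cup\{\psi_l\}\models\psi_n$, and let $H_n$ contain the other $l<n$. Define
$$\psi_n'=\Big(\psi_n\vee\bigvee_{l\in L_n}\psi'_l\Big)\wedge\bigwedge_{l\in H_n}\psi'_l\ \wedge\ v_0=v_0.$$
By induction, $\psi_n'$ is equivalent to $\psi_n$ modulo $T$, is logically implied by each $\psi'_l$ with $l\in L_n$, and logically implies each $\psi'_l$ with $l\in H_n$. For the inductive step, note that if $l\in L_n$ and $l'\in H_n$, then $\psi_l$ is strictly stronger than $\psi_{l'}$ modulo $T$, so already $\psi'_l\models\psi'_{l'}$.

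Let $B=T\cup\{\psi_0',\psi'_1,\dots\}$. It is consistent, and its sentences are exactly those of $T$. Let $\dotplus$ be sentence preserving, and let $\sigma$ be for $\mathbf P$. Then $\sigma$ is consistent with $T$, so $T\subseteq B\dotplus\sigma$. By (14), $B\dotplus\sigma$ is equivalent to $T\cup X_\sigma$. So on all data for $\mathbf P$, revision from $B$ agrees with the efficient scientist of Lemma (20). ■
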